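# NEAR-OPTIMAL CONTRIBUTION BOUNDING WITH A NODE-PRIVACY FACTOR INDEPENDENT OF DATASET SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When training examples are shared among users, node-level differential privacy can be obtained by selecting at most $k$ examples per user and running an example-private learner with its budget divided by a privacy factor $t$. For $N$ examples with at most $r$ users each, a recent selector retains a constant fraction of the optimum with $t=\tilde O(r\sqrt{Nk})$. We remove the dependence on $N$ for every attribution structure while retaining nearly the whole optimum. Our selector has $t=k\cdot\mathrm{poly}(\varepsilon^{-1}\log(1/\delta))$ for fixed $r$ and $\gamma$. It always respects the cap and needs no bound on size or degree. Once $k$ exceeds a constant depending on $r$ and $\gamma$, it retains a $1-\gamma$ fraction of the fractional optimum in expectation. The main step is a node-stable reduction of any hypergraph of bounded rank to bounded weighted degree that almost preserves its fractional packing value.

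## 1 INTRODUCTION

An email thread or a coauthored paper concerns several people at once. Node-level differential privacy protects each of them against the removal of every example in which they appear. Ganesh et al. (2025) proposed to train on such data after *contribution bounding*, which selects many examples subject to a cap of $k$ per user. Their analysis treats the attribution structure as public.

Anonymous (2026) studied this pipeline when the structure is private. Deleting one user can then change the selection far away, and the learner must pay for each change. Their regularized selector retains a constant fraction of the optimum with privacy factor $\tilde O(r\sqrt{Nk})$. They obtain factors independent of $N$ under a structural assumption, verified for unions of cliques and for structures with at most one heavy user per example.

We show that no structural assumption is needed. Our selector spends part of the privacy budget itself. This hides all but a bounded part of the effect of a deletion, and the learner pays only for that part.

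**Our contributions.** Write $\Lambda=3\varepsilon^{-1}\ln(3/\delta)$.

1. **Nearly sparse response.** We give a dynamics that approximately solves the selection LP and its dual. A deletion changes its trajectory by a sparse vector plus a vector of small Euclidean norm (Section 3).

2. **Degree reduction that preserves the optimum.** We give a node-stable map that reduces all weighted degrees to $\mathrm{poly}(\Lambda)$ times the cap and loses at most a $\gamma$ fraction of the LP value (Section 4).

3. **Near-optimal retention with a size-independent factor.** On all structures of attribution size at most $r$, we obtain the factor $k\Lambda^{C(r,\gamma)}$. The expected retention is at least $(1-\gamma)\mathrm{OPT}_{\mathrm{LP}}$ when $k\ge18\gamma^{-2}\ln(3r/\gamma)$. Linear dependence on $k$ is necessary (Section 5).

The exponent $C(r,\gamma)$ is large, so the improvement is asymptotic. The guarantees require $\delta>0$.

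## 2 PRELIMINARIES

**Notation.** A structure $H=(V,E)$ is a finite multihypergraph of users and nonempty examples, with $|e|\le r$ for a public $r\ge2$. A *weighting* is a vector $x\in\mathbb R_{\ge0}^E$. For $U\subseteq V$, let $d_x(U)=\sum_{e\supseteq U}x_e$, and put $d_x(v)=d_x(\{v\})$ and $\Delta(x)=\max_vd_x(v)$. For $p\in\mathbb R^V$, let $p(U)=\sum_{v\in U}p_v$. Throughout, $\varepsilon,\delta\in(0,1]$.

We write $Y\approx_{\varepsilon,\delta}Y'$ if $\Pr[Y\in F]\le e^\varepsilon\Pr[Y'\in F]+\delta$ for all events $F$, and also with $Y,Y'$ exchanged. A mechanism is *example-DP* if this holds for its outputs whenever one example is inserted or deleted. It is *node-DP* if this holds whenever one user $v^*$ is deleted with all incident examples. Learners are defined on all finite multisets. We write $x^-$ for the restriction of $x$ to the structure that survives the deletion.

**Definition 1 (Privacy factor).** *A selector that reads only the structure has privacy factor $t$ at $(\varepsilon,\delta)$ if, for every $(\varepsilon/t,\delta/t)$-example-DP learner, running that learner on the selected contents is $(\varepsilon,\delta)$-node-DP.*

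**Definition 2 (Node stability).** *A randomized map $\mathcal R$ from weightings to weightings of the same structure is $(\varepsilon,\delta)$-node-stable if $\mathcal R(w)^-\approx_{\varepsilon,\delta}\mathcal R(w^-)$ for every input $w$ and every deleted user.*

Definition 2 is the weighted form of the distributional node stability of Aden-Ali et al. (2026).

**Contribution bounding.** We scale the cap to one. For a weighting $x$ and prices $p\ge0$, define

$$\nu(x)=\max\{\|y\|_1:0\le y\le x,\ \Delta(y)\le1\},\qquad \mathrm{cov}_x(p)=\|p\|_1+\sum_ex_e(1-p(e))_+.$$

The LP relaxation of contribution bounding has value $\mathrm{OPT}_{\mathrm{LP}}=k\,\nu(\mathbf 1/k)$. Whenever $0\le y_e\le x_e$,

$$y_e\le y_e\,p(e)+x_e(1-p(e))_+.\tag{1}$$

Summing gives weak duality, $\nu(x)\le\mathrm{cov}_x(p)$.

**Noise and composition.** All noise variables $Z$ are independent, with density proportional to $\exp(-1/(1-z^2))$ on $(-1,1)$. Bounded noise of this type is due to Dagan & Kur (2020). Appendix A proves the two facts we use.

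**Lemma 1 (Bounded noise).** *There is an absolute constant $c_0\in(0,1)$ such that, in every finite dimension, $Z\approx_{\varepsilon,\delta}Z+s$ whenever $\|s\|_2\le\eta(\varepsilon,\delta):=c_0\Lambda^{-4}$.*

**Lemma 2 (Composition with hidden state).** *Consider two randomized processes. After each step, each exposes a function of its state, called its view, and the initial views agree. Suppose that from any two reachable states with equal views, step $i$ produces $(\varepsilon_i,\delta_i)$-close views. Then the final views are $(\sum_i\varepsilon_i,\sum_i\delta_i)$-close.*

**Related work.** We take the pipeline and its rounding step from Anonymous (2026). The closest other work is Aden-Ali et al. (2026), whose projection for simple graphs also spends privacy budget on preprocessing. It keeps at least as many edges as a maximal $k$-bounded subgraph. It relaxes the cap to $(1+o(1))k+\mathrm{polylog}(|V|)/\varepsilon^2$ for inverse-polynomial $\delta$, and the extension to hypergraphs is left open there. For large $k$ on simple graphs, their additive overhead is smaller than our multiplicative one. Our result covers every fixed $r$, enforces the cap exactly, approaches the optimum, and has no dependence on size.

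Jain et al. (2024) and Hu et al. (2025) reduce node privacy to edge privacy by privately testing or estimating a degree bound. Bobocea & Smith (2026) give node-private gradient descent on graphs through Lipschitz extensions.

Several of our tools have earlier sources. Exponential price dynamics are standard for packing LPs (Young, 2001). Repeatedly doubling the examples that a cover misses follows Clarkson (1995) and Assadi (2023). Our capped counts are LP Lipschitz extensions in the manner of Kasiviswanathan et al. (2013). Coordinating through private messages is the billboard idea of Hsu et al. (2014).

## 3 Prices Respond Almost Sparsely

We first treat weightings of degree at most $D$. Each user holds a price, which rises when the user is overloaded and falls otherwise. An example's weight decays exponentially in its total price. We run this dynamics without noise and then perturb the trajectory.

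**Theorem 3 (Private prices outside a small set).** *Let $D\ge3$, $\gamma\in(0,1/20]$, $a\in(0,1/2]$ and $\eta=\eta(\varepsilon,\delta)$. Set*

$$m=\lceil r/\gamma\rceil,\qquad\kappa=16r^2\gamma^{-2}\ln D,\qquad L=\left\lceil(24m\kappa^3/\eta)^{2/a}\exp(2a\kappa)\right\rceil.\tag{2}$$

*There is a randomized algorithm that, given $x$ with $\Delta(x)\le D$, returns a weighting $y\le x$ and prices $\pi\in\{0,\dots,m\}^V$ with the following properties.*

*(i) Always, $\Delta(y)\le1$, $\|y\|_1\ge(1-7\gamma)\nu(x)$, and $\mathrm{cov}_x(\pi/m)\le(1+14\gamma)\nu(x)$.*

*(ii) For each $v^*$ there is a set $X\ni v^*$ of at most $L$ users, determined by $x$ and $v^*$, such that the outputs $\big((y_e)_{e\cap X=\emptyset},(\pi_v)_{v\notin X}\big)$ on $x$ and on $x^-$ are $(\varepsilon,\delta)$-close.*

The set $X$ appears only in the analysis. By taking $a$ to be a small constant, we can make $L$ an arbitrarily small power of $D$ times a polynomial in $1/\eta$. Section 4 depends on this.

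The bound comes from measuring the response in $\ell_q$ for $q$ slightly below two. Gradient steps do not expand $\ell_2$ distances, and the expansion in $\ell_q$ is only of second order in $2-q$.

**Lemma 4 (Growth near $\ell_2$).** *Let $M$ be symmetric and positive semidefinite, with absolute row sums at most $B$. For $a\in(0,1)$, $q=2/(1+a)$ and $h\ge0$,*

$$\|\exp(-hM)\|_{q\to q}\le\exp(a^2Bh).$$

The proof adapts a symmetrization familiar from heat-kernel estimates (Davies, 1989). Both proofs are in Appendix B.

## 4 Degree Reduction That Preserves the Optimum

### 4.1 One reduction

We start with very small weights, and repeatedly compute prices and double the examples that the prices fail to cover. Doing this literally would not be stable. The prices on $X$ would alter weights near $X$, and the exceptional set would grow in every round.

Instead, a set of users $U$ infers a lower bound on its own price from the prices of *other* users. Suppose almost all remaining examples have total price at least $j$. If a large weight of examples containing $U$ has price at most $j-b$ outside $U$, then, with few exceptions, $\pi(U)\ge b$. This inference can be made private by capping the evidence that any one outside user supplies.

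Given the currently active examples, call $e$ *eligible* for $(U,b)$ in stage $j$ if it is active, $U\subseteq e$, and $\pi(e\setminus U)\le j-b$. Define

$$R_{j,i}(U,b)=\max\big\{\|f\|_1:\ 0\le f\le x,\ f\text{ is supported on eligible examples},\ d_f(u)\le c_{j,i}\ \ \forall u\notin U\big\}.\tag{3}$$

The caps $c_{j,i}$, thresholds $\theta_{j,i}$ and remaining parameters are public and are fixed in Appendix C.1.

**Algorithm 1** Degree reduction

**Require:** a weighting $w$ with $\Delta(w)\le\bar\Delta$

1. Set $x\leftarrow2^{-n_0}w$, where $n_0=\lceil\log_2\bar\Delta\rceil$.
2. Repeat for $T$ rounds:
   - Compute prices $\pi$ for $x$ by Theorem 3, and mark every example active.
   - For each stage $j=m,\dots,rm$:
     - For every nonempty $U$ contained in an example, every $b\in[m]$ and every $i\in[r]$, issue the *certificate* $(U,b)$ if $R_{j,i}(U,b)/\theta_{j,i}+Z\ge2$, with fresh noise.
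     - Then deactivate every example that contains pairwise disjoint sets whose certificates from this stage have values $b$ summing to at least $m$.
   - Set $x_e\leftarrow\min\{2x_e,w_e\}$ for every example still active.
3. Return $x$.

**Theorem 5 (One reduction).** *Let $A=A(r,\gamma)=\exp(c_1r^3\gamma^{-1}\ln r)$ for a sufficiently large absolute constant $c_1$. For $\bar\Delta\ge3$ and $\gamma\in(0,1/2]$, there is an $(\varepsilon,\delta)$-node-stable map on weightings with $\Delta(w)\le\bar\Delta$ whose output always satisfies*

$$x\le w,\qquad\nu(x)\ge(1-\gamma)\nu(w),\qquad\Delta(x)\le(\Lambda\ln\bar\Delta)^A.$$

*If $\Delta(w)\le\ln\bar\Delta$, then $x=w$.*

### 4.2 Removing the degree bound

Node-stable maps compose, and the losses in Theorem 5 can be made summable. We can therefore iterate it. Its last assertion means that reductions designed for very large degrees do nothing, so the iteration needs no public starting point.

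**Theorem 6 (Size-independent degree reduction).** *For $\gamma\in(0,1/2]$, there is an $(\varepsilon,\delta)$-node-stable map, defined on all weightings of all structures, whose output always satisfies*

$$x\le w,\qquad\nu(x)\ge(1-\gamma)\nu(w),\qquad\Delta(x)\le\Lambda^{A^4}.$$

Theorems 5 and 6 are proved in Appendix C.

## 5 From Degree Reduction to Node-Level Privacy

### 5.1 The selector

The selector applies Theorem 6 to $w=\mathbf 1/k$, applies Theorem 3 to the result, and rounds $ky$ by priority-truncated sampling (Anonymous, 2026). Proofs for this section are in Appendix D.

**Theorem 7 (Main theorem).** *Let $r\ge2$ and $\gamma\in(0,1/2]$. There is $C=\exp(O(r^3\gamma^{-1}\ln r))$ such that, for every integer $k\ge1$ and all $\varepsilon,\delta\in(0,1]$, one structure-only selector has the following properties on all finite structures of attribution size at most $r$.*

*(i) Its output $S$ always contains at most $k$ examples of each user.*

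*(ii) It has privacy factor*

$$t=k\left(\frac{3\ln(3/\delta)}{\varepsilon}\right)^{C}.$$

*(iii) If $k\ge18\gamma^{-2}\ln(3r/\gamma)$, then $\mathbb E|S|\ge(1-\gamma)\mathrm{OPT}_{\mathrm{LP}}$. The retained fraction is at least $(1-\gamma)/4$ for $k\ge6\ln(2r)$, and at least $(1-\gamma)/(4r)$ for every $k$.*

*For fixed $r$ and $\gamma$, the selector uses a number of real arithmetic operations, exponentials, random draws and LP solves that is polynomial in the input size and $\Lambda$.*

Omitting the degree reduction gives a bound with much milder dependence on $r$ and $\gamma$.

**Corollary 8 (A bound with absolute constants).** *On structures with at most $N\ge3$ examples, (i) and (iii) can be achieved with privacy factor*

$$k\exp\!\Big(O\big(\ell+r\gamma^{-1}\sqrt{\ell\ln N}\big)\Big),\qquad\ell=\ln(r\gamma^{-1}\Lambda\ln N).$$

*This is $kN^{o(1)}$ whenever $r^2\gamma^{-2}\ell=o(\ln N)$.*

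**Proposition 9 (The factor $k$ is necessary).** *If a feasible selector has $\mathbb E|S|\ge\alpha\,\mathrm{OPT}_{\mathrm{LP}}$ on every structure, and $4\delta\le\varepsilon<\alpha/3$, then its privacy factor is at least $\alpha k/3$.*

### 5.2 Learning utility

Suppose the contents are independent draws from one distribution, independent of the structure. Suppose also that the learner has excess risk $\tilde O(n^{-1/2}+\sqrt d/(\varepsilon_0n))$ on $n$ examples at budget $\varepsilon_0$, the rate of Bassily et al. (2019). Selection does not read contents, so conditional on $|S|\ge1$ the excess risk is

$$\tilde O\left(\frac1{\sqrt{|S|}}+\frac{\sqrt d\,k\Lambda^C}{\varepsilon|S|}\right).$$

Fix $r,\gamma,\varepsilon$, suppress logarithms, and take $|S|=\Theta(N)$. The privacy term is then $k\sqrt d/N$, compared with $\sqrt{kd/N}$ for the regularized selector.

## 6 Conclusion

For bounded attribution size, contribution bounding can retain nearly the optimal number of examples with a privacy factor that does not grow with the dataset or its degrees. We do not know the best dependence on $\varepsilon$, $\delta$, $r$ and $\gamma$, or whether a similar result holds under pure privacy.

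## REFERENCES

I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke, and J. Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672, 2026.

Anonymous. Node-private learning from multi-attribution data via stable contribution bounding. Under review for ICLR 2027, 2026.

S. Assadi. A simple $(1-\epsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. arXiv:2307.02968, 2023.

R. Bassily, V. Feldman, K. Talwar, and A. Thakurta. Private stochastic convex optimization with optimal rates. In *NeurIPS*, 2019.

C. Bobocea and A. Smith. Fully node-private gradient descent. arXiv:2611.38585, 2026.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. arXiv:2012.03817, 2020.

E. B. Davies. *Heat Kernels and Spectral Theory*. Cambridge University Press, 1989.

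Z. Füredi. On finite set-systems whose every intersection is a kernel of a star. *Discrete Mathematics*, 47, 1983.

A. Ganesh, R. McKenna, H. B. McMahan, A. Smith, and F. Wu. It's my data too: Private ML for datasets with multi-user training examples. In *ICML*, 2025.

J. Hsu, Z. Huang, A. Roth, T. Roughgarden, and Z. S. Wu. Private matchings and allocations. In *STOC*, 2014.

Y. Hu, H. Ding, and W. Dong. N2E: A general framework to reduce node-differential privacy to edge-differential privacy for graph analytics. arXiv:2511.20125, 2025.

P. Jain, A. Smith, and C. Wagaman. Time-aware projections: Truly node-private graph statistics under continual observation. In *IEEE S&P*, 2024.

S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova, and A. Smith. Analyzing graphs with node differential privacy. In *TCC*, 2013.

N. E. Young. Sequential and parallel algorithms for mixed packing and covering. In *FOCS*, 2001.

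## A PRIVACY TOOLS

*Proof of Lemma 1.* Let $\psi(z)=1/(1-z^2)$. All implicit constants are absolute, and $c_0$ is chosen sufficiently small. Ignore coordinates with $s_i=0$. Put $u_i=|s_i|^{1/4}$, and call coordinate $i$ *good* if $1-|Z_i|\ge u_i$. Since $\psi(z)\ge1/(2(1-|z|))$,

$$\Pr[i\text{ is not good}]=O\big(\exp(-1/(2u_i))\big)=O(s_i^2)\exp(-\eta^{-1/4}/4).$$

So all coordinates are good except with probability $\delta/2$.

Let $Y_i=\psi(Z_i-s_i)-\psi(Z_i)$ if $i$ is good, and $Y_i=0$ otherwise. On a good coordinate, $|s_i|\le(1-|Z_i|)/2$. Between $Z_i$ and $Z_i-s_i$ we therefore have $|\psi'|=O((1-|Z_i|)^{-2})$ and $|\psi''|=O((1-|Z_i|)^{-3})$. In particular, $|Y_i|=O(\sqrt\eta)$.

All moments of $(1-|Z_i|)^{-1}$ are finite, the good event is symmetric, and $\psi'$ is odd. Taylor's theorem thus gives $|\mathbb EY_i|=O(s_i^2)$ and $\mathbb EY_i^2=O(s_i^2)$. By independence,

$$\mathbb E\exp\Big(\sum_iY_i/\sqrt\eta\Big)\le\prod_i\exp\big(O(s_i^2/\eta)\big)\le2.$$

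Hence $\Pr[\sum_iY_i>\varepsilon]\le2\exp(-\varepsilon/\sqrt\eta)\le\delta/2$. When all coordinates are good, $\sum_iY_i$ is the log ratio of the densities of $Z$ and $Z+s$ at $Z$. This proves one direction. The other follows by using $-s$ and translating. □

*Proof of Lemma 2.* Suppose inductively that the views $O,O'$ before step $i$ are $(\varepsilon',\delta')$-close. Fix an event for the next view, and let $f(o),f'(o)$ be its conditional probabilities given the current view. Take densities of $O,O'$ relative to the sum of their laws, and set $f'=1$ where the density of $O'$ vanishes.

Averaging the hypothesis over both hidden states gives $f(O)\le\min\{1,e^{\varepsilon_i}f'(O)\}+\delta_i$ almost surely. The minimum takes values in $[0,1]$, so

$$\mathbb Ef(O)\le e^{\varepsilon'+\varepsilon_i}\,\mathbb Ef'(O')+\delta'+\delta_i.$$

The other direction is symmetric. □

## B THE PRICE DYNAMICS

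### B.1 Proof of Lemma 4

Let $f(h)=\exp(-hM)f(0)$ and $u_i=\mathrm{sgn}(f_i)|f_i|^{q/2}$. Then $|f_i|=|u_i|^{1+a}$ and $|f_i|^{q-1}=|u_i|^{1-a}$. By symmetry of $M$,

$$\frac1q\frac{d}{dh}\|f\|_q^q=-\sum_{i,j}M_{ij}\,\mathrm{sgn}(f_i)|f_i|^{q-1}f_j=-\sum_{i,j}M_{ij}u_iu_j\cosh\big(a\ln|u_i/u_j|\big),$$

where terms with $u_iu_j=0$ are zero. The power series gives $\cosh(a\xi)-1\le a^2(\cosh\xi-1)$, so

$$|u_iu_j|\big(\cosh(a\ln|u_i/u_j|)-1\big)\le\tfrac{a^2}2(|u_i|-|u_j|)^2\le\tfrac{a^2}2(u_i^2+u_j^2).$$

Therefore $\frac1q\frac d{dh}\|f\|_q^q\le-u^\top Mu+a^2B\|u\|_2^2\le a^2B\|f\|_q^q$. Integrating proves the lemma. □

### B.2 Proof of Theorem 3

Put $g=\ln D$, $\beta=g/\gamma$, $B=8r^2$, $J=\lceil\kappa^2\rceil$ and $h=2\beta/(\gamma J)$. Then $hB=\kappa/J\le1$. Starting from $z^0=0$, define for $0\le j<J$

$$s_j=\min\{\beta,jh-g\},\qquad y_e^j=x_e\min\{1,\exp(s_j-z^j(e))\},\qquad z_v^{j+1}=\big(z_v^j+h(d_{y^j}(v)-1)\big)_+.\tag{4}$$

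A bar denotes an average over $0\le j<J$. Write $\nu=\nu(x)$.

**Loads and prices are bounded.** Initially every load $d_{y^0}(v)$ is at most one. In one step, $s_j$ rises by at most $h$ and each price falls by at most $h$. A load therefore grows by a factor of at most $\exp((r+1)h)\le2$. If the load at $v$ is at least $r+1$, then $z_v$ rises by at least $rh$, and no weight at $v$ increases. All loads are thus at most $2(r+1)\le4r$.

If $z_v^j\ge\beta+g$, the load at $v$ is at most one and its price does not rise. Hence $z_v^j\le\beta+g+4rh\le2\beta$. Since $z_v^J\ge h\sum_j(d_{y^j}(v)-1)$, we obtain

$$\Delta(\bar y)\le1+\gamma,\qquad\|\bar y\|_1\le(1+\gamma)\nu.\tag{5}$$

**The averages are nearly optimal.** The update satisfies

$$z_v^{j+1}(d_{y^j}(v)-1)=\frac{z_v^{j+1}(z_v^{j+1}-z_v^j)}h\ge\frac{(z_v^{j+1})^2-(z_v^j)^2}{2h}.$$

Sum over $j$ and $v$. Using $z^0=0$ and $z^{j+1}(e)\le z^j(e)+4r^2h\le z^j(e)+1$ gives

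$$\sum_{j<J}\|z^j\|_1\le\sum_{j<J}\sum_ey_e^j\,(z^j(e)+1).\tag{6}$$

For one example and one step, let $u=(z^j(e)-s_j)_+$, so that $y_e^j=x_e\exp(-u)$. Since $(u-g)\exp(-u)\le1/D$,

$$y_e^jz^j(e)+x_e(s_j-z^j(e))_+=y_e^j(s_j+u)\le(\beta+g)y_e^j+x_e/D.\tag{7}$$

Also $\|x\|_1/D\le\nu$, because $x/D$ is feasible. At most $2\beta/h$ steps have $s_j<\beta$, each by at most $2\beta$, so $\bar s\ge(1-2\gamma)\beta\ge1$.

Set $p=\bar z/\bar s$. Convexity of the positive part, (6) and (7) give $\bar s\,\mathrm{cov}_x(p)\le(\beta+g+1)\|\bar y\|_1+\nu$. As $1\le g=\gamma\beta$,

$$\nu\le\mathrm{cov}_x(p)\le\frac{(1+2\gamma)\|\bar y\|_1+\gamma\nu}{1-2\gamma}.$$

Together with (5), this yields

$$\|\bar y\|_1\ge(1-5\gamma)\nu,\qquad\mathrm{cov}_x(p)\le(1+8\gamma)\nu.\tag{8}$$

**The outputs.** Let $\sigma=1/(4m)$ and $\tilde z_v^j=z_v^j+\sigma Z_v^j$. Return

$$y_e=\frac{\exp(-r\sigma)}{(1+\gamma)J}\sum_{j<J}x_e\min\{1,\exp(s_j-\tilde z^j(e))\}.$$

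Then $\exp(-2r\sigma)\bar y\le(1+\gamma)y\le\bar y$, and $2r\sigma\le\gamma$. The claims about $y$ follow from (5) and (8).

Let $m'=m+3r\le(1+3\gamma)m$ and $\tilde p_v=\sum_{j<J}\tilde z_v^j/(J\bar s)$. Return

$$\pi_v=\min\{m,(\lfloor m'\tilde p_v\rfloor-1)_+\}.$$

Since $m'|\tilde p_v-p_v|\le1$, we have $\min\{m,m'p_v-3\}\le\pi_v\le m'p_v$. Hence $(m-\pi(e))_+\le m'(1-p(e))_+$, and

$$\mathrm{cov}_x(\pi/m)\le(1+3\gamma)\,\mathrm{cov}_x(p)\le(1+14\gamma)\nu.$$

This proves (i).

**The response to a deletion.** Use primes for the run on $x^-$, keeping $v^*$ as an isolated user. Let $\xi^j=z^j-z'^j$. The function $u\mapsto x_e\min\{1,\exp(s_j-u)\}$ is nonincreasing, with slope bounded in magnitude by its value. For each surviving example, it follows that

$$y_e^j-y_e'^j=-\rho_e\,\xi^j(e)\quad\text{for some }0\le\rho_e\le y_e^j+y_e'^j.$$

Let $M_j=\sum_{e\not\ni v^*}\rho_e\mathbf 1_e\mathbf 1_e^\top$ and $\phi^j=\sum_{e\ni v^*}y_e^j\mathbf 1_e$. The matrix $M_j$ is positive semidefinite. By the load bound, its row sums and $\|\phi^j\|_1$ are at most $B$. The positive part is 1-Lipschitz, so coordinatewise

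$$|\xi^{j+1}|\le|(I-hM_j)\xi^j+h\phi^j|.$$

Take $q=2/(1+a)$. The row and column sums give $\|M_j\|_{q\to q}\le B$. Lemma 4 and the exponential series then give

$$\|I-hM_j\|_{q\to q}\le\exp(a^2hB)+(hB)^2\le\exp\big(a^2hB+(hB)^2\big).$$

Since $JhB=\kappa$ and $J(hB)^2\le1$, every $\|\xi^j\|_q$ is at most $\kappa\exp(a^2\kappa+1)$. The whole trajectory $\xi=(\xi_v^j)_{j<J,\,v\in V}$ thus has $\|\xi\|_q\le6\kappa^3\exp(a^2\kappa)$.

We finish with Stechkin's tail estimate. Let $X$ consist of $v^*$ and the users owning the $L-1$ entries of $\xi$ of largest magnitude (all entries, if there are fewer). Every other entry has magnitude at most $L^{-1/q}\|\xi\|_q$. Their Euclidean norm is therefore at most

$$\Big((L^{-1/q}\|\xi\|_q)^{2-q}\,\|\xi\|_q^q\Big)^{1/2}=L^{-a/2}\|\xi\|_q\le\sigma\eta.$$

By Lemma 1, the noisy trajectories of the users outside $X$ are $(\varepsilon,\delta)$-close. The outputs in (ii) are the same function of these trajectories in both runs. □

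## C DEGREE REDUCTION

### C.1 Parameters

We analyze Algorithm 1 for $\gamma\le1/32$ and prove retention $1-16\gamma$. Rescaling $\gamma$ then gives Theorem 5. Set

$$m=\lceil r/\gamma\rceil,\qquad T=\lceil n_0/\gamma\rceil,\qquad(\varepsilon',\delta')=\frac{(\varepsilon,\delta)}{Trm},\qquad\eta=\eta(\varepsilon',\delta').$$

Let $Q=4r$ and $l_j=2r(rm-j)$ for $m-1\le j\le rm$. Define

$$P=Q^{l_{m-1}},\qquad a=\frac{\gamma^2}{128r^2P},\qquad K=(a\eta)^{-30/a},\qquad D=K^P,\qquad\omega_l=DK^{-Q^l}.$$

The caps and thresholds are

$$c_{j,i}=\omega_{l_j+2i}\quad(0\le i\le r),\qquad\theta_{j,i}=\omega_{l_j+2i-1}\quad(1\le i\le r).$$

Theorem 3 is called with $D,\gamma,a,\varepsilon',\delta'$. Directly from the definitions,

$$\omega_0=\frac DK,\quad\omega_{l_{m-1}}=1,\quad\omega_{l+1}\le\frac{\omega_l}K,\quad\theta_{j,i}\ge K\omega_{l_{j-1}}\ge K,\quad\frac{Dc_{j,i}}{\theta_{j,i}^2}\le\frac1{K^2}.\tag{9}$$

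Since $1/a\ge P\ge(4r)^{2r(m+1)}$, we also have

$$K\ge1/a\ge\max\{648m,\ 3r,\ 2^{r+2}rm^2/\gamma\},\qquad K\ge1/\eta\ge2T.\tag{10}$$

In (2), $\kappa=(\ln K)/(8a)$. Thus $\exp(2a\kappa)=K^{1/4}$, and $\ln K\le(24/a)K^{a/24}$ gives $\kappa\le3a^{-2}K^{a/24}$. Consequently

$$L\le2\Big(\frac{648m}{a^6\eta}\Big)^{2/a}K^{1/2}\le2(a\eta)^{-14/a}K^{1/2}\le2a\eta K\le\frac{\eta K}{\sqrt{2^rrm}}.\tag{11}$$

Finally, $\ln D=(30P/a)\ln(1/(a\eta))$. Here $\ln(1/a)=O(r^3\gamma^{-1}\ln r)$ and $\ln(1/\eta)=O(\ln(r\gamma^{-1}\Lambda\ln\bar\Delta))$. Hence

$$\ln D\le\exp\big(O(r^3\gamma^{-1}\ln r)\big)\,\ln(\Lambda\ln\bar\Delta).\tag{12}$$

### C.2 One round

Throughout this subsection, $x$ is fixed and $\Delta(x)\le D$. The first lemma splits most examples into sets that have enough evidence to be certified. It is in the spirit of the delta-system method (Füredi, 1983).

**Lemma 10 (Blocks).** *Fix a stage $j$ and a family $F\subseteq E$. Each $e\in F$ can be partitioned into blocks, each marked thick or thin, such that:*

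*(i) For each thick block $U$, there are $i\in[r]$ and a weighting $f\le x$ supported on $\{e\in F:U\subseteq e\}$, with $\|f\|_1\ge3\theta_{j,i}$ and $d_f(u)\le c_{j,i}$ for all $u\notin U$.*

*(ii) For each user $v$, the examples of $F$ in which $v$ lies in a thin block have total weight at most $\omega_{l_j}$.*

*Proof.* For $0\le i\le r$, let $\Gamma_i$ join distinct users $u,v$ when $d_x(\{u,v\})>c_{j,i}$. Its maximum degree is at most $rD/c_{j,i}$. The partition of $e$ into components of the induced graph $\Gamma_i[e]$ coarsens as $i$ grows, and can do so strictly at most $r-1$ times. Choose $i(e)\in[r]$ for which the partitions at $i(e)-1$ and $i(e)$ agree. Their parts are the blocks of $e$.

Let $F_{U,i}$ consist of the $e\in F$ that have $i(e)=i$ and have $U$ as a block. Mark the block $U$ of these examples thick if $F_{U,i}$ has weight at least $3\theta_{j,i}$.

For (i), let $f$ be the restriction of $x$ to $F_{U,i}$. If $u\notin U$ lies in one of these examples, it is not adjacent in $\Gamma_i$ to any $v\in U$. Hence $d_f(u)\le d_x(\{u,v\})\le c_{j,i}$.

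For (ii), a block with index $i$ is connected in $\Gamma_{i-1}$. Growing a connected set from $v$ one user at a time shows that at most $(r^2D/c_{j,i-1})^r$ such sets contain $v$. The weight in question is thus at most

$$\sum_{i=1}^r3\theta_{j,i}\Big(\frac{r^2D}{c_{j,i-1}}\Big)^r=3r^{2r}D\sum_{i=1}^rK^{-3rQ^{l_j+2i-2}}\le3r^{2r+1}DK^{-3rQ^{l_j}}\le\omega_{l_j}.$$

The last step uses $K\ge3r$ and $3r-1\ge2r+1$. □

**Lemma 11 (Deactivation).** *At the end of a round, the following always hold.*

*(i) The active examples at each user have weight at most $D/K$.*

*(ii) Some set $W$ of at most $\gamma\nu(x)$ users meets every deactivated example with $\pi(e)<m$.*

*Proof.* Since $|Z|<1$, a test issues its certificate if $R_{j,i}\ge3\theta_{j,i}$, and does not if $R_{j,i}\le\theta_{j,i}$.

(i) Apply Lemma 10 in stage $j=rm$ to all examples active at its start. For nonempty $U\subseteq e$ we have $\pi(e\setminus U)\le j-m$. Every thick block therefore receives the certificate $(U,m)$. An example that stays active has only thin blocks, and $\omega_{l_{rm}}=D/K$.

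(ii) Write $\nu=\nu(x)$. Theorem 3 gives $\mathrm{cov}_x(\pi/m)\le2\nu$. So at most $2m\nu$ users have positive price, and the examples with $\pi(e)<m$ have weight at most $2m\nu=2m\nu\,\omega_{l_{m-1}}$.

In stage $j$, apply Lemma 10 to the active examples with $\pi(e)=j$. A thick block $U$ with $\pi(U)>0$ receives the certificate $(U,\min\{m,\pi(U)\})$. If all blocks of positive price in such an example are thick, these values sum to at least $m$, and the example is deactivated.

Every survivor with $\pi(e)=j$ thus has a user of positive price in a thin block. These survivors have weight at most $2m\nu\,\omega_{l_j}$. Summing over earlier stages and using (9), at the start of stage $j$,

$$\sum_{e\text{ active},\ \pi(e)<j}x_e\le4m\nu\,\omega_{l_{j-1}}.\tag{13}$$

Call a certificate $(U,b)$ *false* if $\pi(U)<b$. Every example eligible for it has $\pi(e)<j$ and so is counted in (13). If the certificate is issued, these examples have weight more than $\theta_{j,i}\ge K\omega_{l_{j-1}}$.

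An example contains at most $2^r$ sets, so at most $2^{r+2}m\nu/K$ sets receive false certificates in one stage. There are at most $rm$ stages, so by (10) at most $\gamma\nu$ sets do so in the round. Put one user from each into $W$. A deactivated example that avoids $W$ was deactivated by true certificates on disjoint subsets, and hence has $\pi(e)\ge m$. □

**Lemma 12 (Stability of a round).** *One round of Algorithm 1, started from $x$ on input $w$ and from $x^-$ on input $w^-$, produces $(\varepsilon/T,\delta/T)$-close weights on the surviving examples.*

*Proof.* Take $X$ from Theorem 3. Let the view consist of the prices outside $X$ and the set of active surviving examples. After the prices are computed, the views are $(\varepsilon',\delta')$-close.

Consider stage $j$ from two states with equal views, and a test $(U,b,i)$ with $v^*\notin U$. If $U$ lies in no surviving example, we may add this test to the second run, where its count is zero and it issues nothing.

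Eligibility does not read the prices on $U$. The two eligible families therefore agree on all examples that avoid $X\setminus U$. Let $R_0$ be the value of (3) on this common part. Removing from a feasible $f$ the examples that meet $X\setminus U$ shows that both counts lie between $R_0$ and

$$R_0+\sum_{u\in X\setminus U}\min\{c_{j,i},\,d_x(U\cup\{u\})\}.$$

For fixed $b$ and $i$, the difference of the count vectors, indexed by $U$, thus has $\ell_\infty$ norm at most $Lc_{j,i}$ and $\ell_1$ norm at most $2^rLD$. After division by the thresholds, the squared Euclidean distance over all these tests is at most

$$m\sum_{i=1}^r\frac{2^rL^2Dc_{j,i}}{\theta_{j,i}^2}\le\frac{2^rrmL^2}{K^2}\le\eta^2,$$

by (9) and (11). Lemma 1 shows that the certificates on sets avoiding $v^*$ are $(\varepsilon',\delta')$-close. They determine which surviving examples are deactivated, and hence the next view.

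There are $1+(rm-m+1)\le rm$ steps. The last view determines the new weights of the surviving examples, so Lemma 2 completes the proof. □

### C.3 Proof of Theorem 5

**Degree and stability.** Initially $\Delta(x)\le1$. By Lemma 11(i), each round adds at most $D/K$ to each degree. Inductively, $\Delta(x)\le1+TD/K\le D$ throughout, and (12) gives the stated degree bound. Lemmas 12 and 2 give node stability, with the surviving weights as the view.

**Retention.** Let $y^*$ attain $\nu(w)$. The weight of an example strictly increases in at most $n_0$ rounds. In some round, therefore, the examples whose weight increases carry $y^*$-mass at most $(n_0/T)\nu(w)\le\gamma\nu(w)$. Let $x$ be the weighting at the start of that round, and let $\pi$ and $W$ be as in Lemma 11.

The examples meeting $W$ carry $y^*$-mass at most $|W|\le\gamma\nu(x)$. Consider an example that avoids $W$ and whose weight does not increase. Either it was deactivated, so $\pi(e)\ge m$, or it has $x_e=w_e\ge y_e^*$. In both cases (1) holds for $y_e^*$ and $p=\pi/m$. Summing gives

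$$(1-\gamma)\nu(w)\le\gamma\nu(x)+\mathrm{cov}_x(\pi/m)\le(1+15\gamma)\nu(x).$$

Weights never decrease, so the output has value at least $(1-16\gamma)\nu(w)$.

**Small inputs.** If $\Delta(w)\le\ln\bar\Delta$, every count is at most $\ln\bar\Delta\le K\le\theta_{j,i}$. No certificate is issued, and $x$ reaches $w$ after $n_0$ rounds. □

### C.4 Proof of Theorem 6

We may assume $A\ge100$. Let $g_0=A^4\ln\Lambda$ and $g_i=g_0^{2^i}$. For $i\ge1$, let $\mathcal R_i$ be the map of Theorem 5 with degree bound $\exp(g_i)$ and parameters $2^{-i}(\varepsilon,\delta,\gamma)$. Its exponent is $A^{2^i}$, and its value of $\Lambda$ is at most $4^i\Lambda$. The logarithm of its output degree is therefore at most

$$A^{2^i}\big(\ln\Lambda+i\ln4+2^i\ln g_0\big)\le A^{2^i}\,2^i(3+4\ln A)\ln\Lambda\le A^{2^{i+1}}\ln\Lambda\le g_{i-1}.$$

Given $w$, choose the least $I\ge0$ with $g_I\ge\Delta(w)$, and apply $\mathcal R_I,\dots,\mathcal R_1$ in this order. Each map receives an admissible input. The output has degree at most $\exp(g_0)=\Lambda^{A^4}$, and the relative losses sum to at most $\gamma$.

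Starting from any larger index gives the same output law, because the additional maps return $w$ unchanged. To compare $w$ with $w^-$, we may therefore start both at a common index. Lemma 2 gives $(\varepsilon,\delta)$-node stability. □

## D PRIVACY TRANSFER AND RETENTION

### D.1 Rounding

Priority-truncated sampling includes each example independently with a given probability. Each user keeps its first $k$ sampled examples under shared random priorities, and an example is retained if all its users keep it. The output always respects the cap. We use three results of Anonymous (2026).

- **(R1)** If the sampling probabilities on node-adjacent structures have zero-extended $\ell_1$ distance at most $\mu$, the outputs can be coupled to differ in at most $2(1+r)(\mu+\ln(1/\zeta))$ examples with probability at least $1-\zeta$. This is a weakening of their Theorem 4.
- **(R2)** If $\hat y$ is feasible for the contribution-bounding LP, the probabilities $\hat y/2$ give $\mathbb E|S|\ge\|\hat y\|_1/(4r)$. They give $\mathbb E|S|\ge\|\hat y\|_1/4$ if $k\ge6\ln(2r)$ (their Lemma 15).
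- **(R3)** Suppose two random multisets can be coupled to differ in at most $t'$ examples with probability at least $1-\zeta$. Then an $(\varepsilon_0,\delta_0)$-example-DP learner has $(t'\varepsilon_0,\ \zeta+t'\exp(t'\varepsilon_0)\delta_0)$-close outputs on them (their Theorem 8, for a single pair).

### D.2 Proof of Theorem 7

Apply Theorem 6 to $\mathbf 1/k$ with parameters $(\varepsilon/4,\delta/4,\gamma/6)$. Its output $x$ has degree at most $D=(16\Lambda)^{A(r,\gamma/6)^4}$. Apply Theorem 3 to $x$ with parameters $(\varepsilon/4,\delta/4,\gamma/42)$ and $a=1/2$. The vector $\hat y=ky$ is always feasible for the contribution-bounding LP, and

$$\|\hat y\|_1\ge(1-\gamma/3)\mathrm{OPT}_{\mathrm{LP}}.$$

By (2), $\ln L\le\exp(O(r^3\gamma^{-1}\ln r))\ln\Lambda$.

**Retention.** If $k\ge18\gamma^{-2}\ln(3r/\gamma)$, round with probabilities $(1-\gamma/3)\hat y$. Condition on sampling an example. At each of its users, the number of other sampled examples has mean at most $(1-\gamma/3)k$. By the Chernoff bound, it reaches $k$ with probability at most $\exp(-\gamma^2k/18)\le\gamma/(3r)$. Hence

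$$\mathbb E|S|\ge(1-\gamma/3)^3\,\mathrm{OPT}_{\mathrm{LP}}\ge(1-\gamma)\mathrm{OPT}_{\mathrm{LP}}.$$

For smaller $k$, round with probabilities $\hat y/2$ and use (R2).

**Privacy.** Let $t'=\lceil2(1+r)(2kL+\ln(4/\delta))\rceil$. Choose $C$ of the stated order so that $t=k\Lambda^C\ge8t'$.

Suppose first that the two degree reductions return $x$ and $x^-$, and take $X$ from Theorem 3. The coordinates of $\hat y$ on examples avoiding $X$ are $(\varepsilon/4,\delta/4)$-close.

Whenever those coordinates agree, the full vectors have $\ell_1$ distance at most $2kL$, since each has mass at most $kL$ on examples meeting $X$. In that case (R1) and (R3), with $\zeta=\delta/4$, show that an $(\varepsilon/t,\delta/t)$-example-DP learner has $(\varepsilon/8,\delta/2)$-close outputs.

By Lemma 2, the learner's outputs starting from $x$ and $x^-$ are $(3\varepsilon/8,3\delta/4)$-close. A second application of Lemma 2 adds the $(\varepsilon/4,\delta/4)$ cost of degree reduction and proves (ii).

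**Operations.** In Appendix C.4, minimality of $I$ gives $g_I\le\max\{g_0,|E|^2\}$, and also $2^I\le g_I$. In every reduction, $T$, $m$ and $\kappa$ are therefore polynomial in $|E|$ and $\Lambda$. The same holds for $m$ and $\kappa$ in the last call to Theorem 3. Each stage solves at most $2^rrm|E|$ programs of the form (3). □

### D.3 Proof of Corollary 8

Omit degree reduction, and use $x=\mathbf 1/k$ and $D=N$ in the preceding proof. Put $\ell'=\ln(24m\kappa^3/\eta)=O(\ell)$ and $a=\min\{1/2,\sqrt{\ell'/\kappa}\}$. By (2),

$$\ln L\le1+2\ell'/a+2a\kappa=O\big(\ell+\sqrt{\kappa\ell}\big).$$

Since $\kappa=O(r^2\gamma^{-2}\ln N)$, the factor $8t'$ has the stated size. □

### D.4 Proof of Proposition 9

Let $\varepsilon_0=\varepsilon/t$. Consider the learner that, on $n$ examples, outputs one with probability $\frac14(1+\min\{1,\varepsilon_0n\})$ and zero otherwise. Both outcomes have probability at least $1/4$, and one insertion changes their probabilities by at most $\varepsilon_0/4$. It is therefore $(\varepsilon_0,0)$-example-DP.

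Compare the empty dataset with a single user who holds $k$ examples. On the latter, $|S|\le k$ and $\mathbb E|S|\ge\alpha k$. Concavity of $n\mapsto\min\{1,\varepsilon_0n\}$ and node privacy give

$$\alpha\min\{1,\varepsilon_0k\}\le e^\varepsilon-1+4\delta\le3\varepsilon.$$

Since $3\varepsilon<\alpha$, the minimum equals $\varepsilon_0k$. Hence $t\ge\alpha k/3$. □
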